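\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\proofend}{\hfill\ensuremath{\square}\par\medskip}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{\lvert\!\lvert\!\lvert #1\rvert\!\rvert\!\rvert}

\title{When KL-Regularised Preference Dynamics on Networks\\
Implement the Maximal Lottery Exactly}
\author{Claude}
\date{Autonomous unpublished manuscript}

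\begin{document}
\maketitle

\begin{abstract}
We consider a network of agents with different preferences, each taking
KL-regularised steps whose reference and challenger are both pooled from its
neighbours. Vojnovi\'c (2026) proved that the time-averaged collective policy is
a maximal lottery of the influence-weighted kernel up to a slack, with a bound
that stays positive at any fixed temperatures. We give a criterion under which
the slack vanishes. Each triple of responses defines a function on the agents,
their circulation round the triple. The criterion asks that its asymptotic
variance along the attention walk be smaller than its second moment. If it holds,
the aggregate has no ties and the temperatures are fixed above a threshold, then
from almost every start the time average converges to the exact set of maximal
lotteries. When the maximal lottery is unique and has three responses in its
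support, the criterion is sharp. If it holds, the slack is $O(T^{-1/2})$. If the
inequality is reversed, the beliefs converge from every start to one fixed point,
whose bias we compute. A reversible network is therefore exact for generic
preferences at high temperatures if and only if its attention matrix has no
eigenvalue in $(0,1)$.
\end{abstract}

\noindent\textbf{Keywords:} preference aggregation, maximal lotteries, Nash
learning from human feedback, multiplicative weights, decentralised learning

\section{Introduction}
\label{sec:intro}

Suppose that $n$ agents hold different preferences over one finite set of
responses, and that each repeatedly retrains its policy against the policies of
the agents it observes. Their preferences are combined by this process, although
no agent sees another's data. \citet{vojnovic2026} identified the aggregation
rules that arise. In the fully endogenous case the rule is a maximal lottery, but
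the identification is approximate, with an error bound that does not go to zero
as the run lengthens. We ask whether that error is really there. It turns out to
depend on the sign of a quadratic form determined by the graph.

\subsection{The dynamics}

Agent $v$ has a preference kernel $P_v$, a temperature $\beta_v>0$ and attention
weights $a_{vu}$, which form a stochastic matrix $A$ with stationary distribution
$\pi$. Its belief $q_{v,t}$, a distribution on the responses $\Y$, follows
\begin{equation}\label{eq:dyn}
 q_{v,t+1}(y)\;\propto\;\prod_u q_{u,t}(y)^{a_{vu}}\,
 \exp\Bigl(\frac1{\beta_v}\sum_{y'}P_v(y,y')\,\check q_{v,t}(y')\Bigr),
 \qquad \check q_{v,t}=\sum_u a_{vu}q_{u,t}.
\end{equation}
The collective policy is $p_t\propto\prod_vq_{v,t}^{\pi_v}$, and its time average
is $\bar p_T=T^{-1}\sum_{t<T}p_t$. Put $\eta=\sum_v\pi_v/\beta_v$ and
$\bar P=\eta^{-1}\sum_v(\pi_v/\beta_v)P_v$. Theorem~5.5 of \citet{vojnovic2026}
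states that $\bar p_T$ is an $\varepsilon_T$-maximal lottery of $\bar P$, where
\begin{equation}\label{eq:source}
 \varepsilon_T=\frac{M_0}{\eta T}+\frac\eta8+\bar\Delta_T .
\end{equation}
Here $M_0=\max_y\log(1/p_0(y))$, and $\bar\Delta_T$ is the time average of
$\Delta_t=\eta^{-1}\sum_v(\pi_v/\beta_v)\|\check q_{v,t}-p_t\|_1$. That paper
makes \eqref{eq:source} vanish by letting the temperatures grow with the horizon.
We keep them fixed, and change neither the update nor the averaging.

\subsection{The two regimes on one small instance}
\label{sec:example}

Let two agents share a large temperature $\beta$, each placing weight
$a\in(0,1)$ on the other and $1-a$ on itself. Both prefer response $2$ to $1$,
$3$ to $2$ and $1$ to $3$. The three probabilities exceed $\frac12$ by
$(0.35,0.30,0.25)$ for the first agent and by $(0.05,0.10,0.15)$ for the second.
The maximal lottery of $\bar P$ is uniform for every $a$, and
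\eqref{eq:source} never falls below $1/(8\beta)$.

Theorem~\ref{thm:three} shows that the outcome changes at $a=\frac16$. Fix $a$ and
take $\beta$ large enough. If $a>\frac16$, the time average converges to the
uniform distribution from almost every start, with slack $O(T^{-1/2})$. If
$a<\frac16$, the collective policy converges from every start, to
\[
 \bigl(\tfrac13,\tfrac13,\tfrac13\bigr)+\frac{1-2a}{720\,a\beta}\,(2,-1,-1)
 +O(\beta^{-2}),
\]
which is not a maximal lottery.

\subsection{Summary of results}

Each triple of responses $\omega$ gives a vector $g_\omega$ with one entry per
agent, measuring how cyclic that agent's preferences are on $\omega$. The graph
gives a quadratic form $Q$ on such vectors (Definition~\ref{def:Q}).

\begin{itemize}[leftmargin=*,itemsep=3pt]
\item \emph{An exact rule} (Section~\ref{sec:exact}). Suppose that $\bar P$ has no
ties and that $Q(g_\omega)\ge\theta\|g_\omega\|_\pi^2$ for every triple. If every
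temperature exceeds $C\tau^2/\theta$, where $\tau$ is the mixing time of $A$ and
$C$ is an absolute constant, then the slack tends to zero from almost every start
(Theorem~\ref{thm:main}). The same holds for each agent's own time average. When
the maximal lottery is unique, the hypotheses are needed only on its support, at
the price of a higher threshold.

\item \emph{Both regimes} (Section~\ref{sec:three}). When that support is a triple
$\omega$, the sign of $Q(g_\omega)$ decides the outcome at high temperatures. A
positive sign gives slack $O(T^{-1/2})$. A negative sign gives global convergence
of the beliefs to a fixed point whose slack is generically of order $\eta$
(Theorem~\ref{thm:three}).

\item \emph{The exact graphs} (Section~\ref{sec:graphs}). We characterise the
attention matrices on which the rule is exact for generic kernels, however much
these differ (Corollary~\ref{cor:graphs}). They include full averaging, the
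server--client star, and the graph used in multiplayer Nash preference
optimisation \citep{wu2025}.
\end{itemize}

\subsection{Relation to prior work}

For one agent, \eqref{eq:dyn} is multiplicative weights in self-play. Each iterate
is then an $O(1/t)$-best reply to the running average, so exactness at a constant
step follows from the convergence of weakened fictitious play
\citep{robinson1951,leslie2006}. We do not claim that case. The argument does not
extend to different kernels, because each kernel is evaluated at a different
challenger and the accumulated signal is no longer the payoff against any one
average. Theorem~\ref{thm:three} shows that its conclusion can fail as well.

Our proof builds on the volume analysis of \citet{cheung2019}, who showed that
multiplicative weights in a zero-sum game expands volume in log-space and compared
that growth with the polynomial volume available. We compute the expansion on a
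network, where it can have either sign, with a relative error that is uniform up
to the boundary of the simplex. We then turn it into a bound on the slack along
almost every trajectory.

\subsection{Organisation}

Section~\ref{sec:model} introduces the objects that the statements need.
Sections~\ref{sec:exact} and~\ref{sec:three} state and interpret the results.
Section~\ref{sec:related} discusses further literature and
Section~\ref{sec:conclusion} what remains open. All proofs are in
Appendix~\ref{app:proofs}.

\section{The Model}
\label{sec:model}

The model is case~(III) of \citet{vojnovic2026}. The agents form a set $V$, there
are $m=|\Y|\ge2$ responses, and initial beliefs give every response positive mass.

\subsection{Two definitions used throughout}

A preference kernel is a map $P:\Y\times\Y\to[0,1]$ with $P(y,y')+P(y',y)=1$. We
work with the skew matrices
\[
 G_v=\bigl(P_v-\tfrac12\one\one^\top\bigr)/\beta_v,\qquad
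 \bar S=\bar P-\tfrac12\one\one^\top,\qquad
 \bar G=\sum_v\pi_vG_v=\eta\bar S .
\]
A \emph{tie} is a pair $y\ne y'$ with $\bar S(y,y')=0$.

\begin{definition}[Slack]
The \emph{slack} of a distribution $x$ on $\Y$ is
$\varepsilon(x)=\max_y(\bar Sx)(y)\ge0$. Thus $x$ is an $\varepsilon$-maximal
lottery of $\bar P$ when $\varepsilon(x)\le\varepsilon$, and a maximal lottery
when $\varepsilon(x)=0$.
\end{definition}

\begin{definition}[Core]
For $\delta\in(0,1]$, a set $K\subseteq\Y$ is a \emph{$\delta$-core} if
$(\bar Sx)(y)\le-\delta$ whenever $y\notin K$ and $\varepsilon(x)\le\delta$.
\end{definition}

The whole of $\Y$ is always a $1$-core. By the theorem of \citet{tucker1956} on
skew matrices, some maximal lottery $p^*$ has $(\bar Sp^*)(y)<0$ at every $y$
outside its support. Hence, if the maximal lottery is unique, compactness makes
its support a $\delta$-core for some $\delta>0$.

\subsection{The graph and a quadratic form}

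We assume throughout that $A$ is primitive. Write $\Pi=\one\pi^\top$, let
$D=\sum_{k\ge0}(A^k-\Pi)$ be the deviation matrix, and let $\tau$ be the least
$k\ge1$ for which every row of $A^k$ is within total variation distance $\frac14$
of $\pi$. For $g,g'\in\R^V$ put $\bar g=\sum_v\pi_vg(v)$ and
$\ip g{g'}_\pi=\sum_v\pi_vg(v)g'(v)$.

\begin{definition}[Circulation and the form $Q$]
\label{def:Q}
Fix an ordering of each three-element set $\omega=\{y,y',y''\}$. The
\emph{circulation} of a skew matrix $S$ round $\omega$ is
$c_\omega(S)=S(y,y')+S(y',y'')+S(y'',y)$. Define $g_\omega\in\R^V$ by
$g_\omega(v)=c_\omega(G_v)$, and for $g\in\R^V$ define
\[
 Q(g)=\bar g^{\,2}-2\ip g{ADg}_\pi .
\]
\end{definition}

If $(v_t)$ is the stationary walk with transition matrix $A$, then
$\ip g{ADg}_\pi=\sum_{k\ge1}\operatorname{Cov}(g(v_0),g(v_k))$. Therefore
\[
 Q(g)=\|g\|_\pi^2-\lim_{T\to\infty}\frac1T\Var\Bigl(\sum_{t<T}g(v_t)\Bigr),
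\]
the second moment of $g$ less its asymptotic variance. Reordering a triple changes
at most the sign of $g_\omega$, and so leaves $Q(g_\omega)$ unchanged.

\subsection{The update in log-space}

Regard the log-beliefs $f_{v,t}=\log q_{v,t}$ as elements of
$\X=\R^\Y/\mathrm{span}(\one)$, normed by $\osc=\max-\min$, and let $\sigma$ be
the softmax. With $F_t=\sum_v\pi_vf_{v,t}$, so that $p_t=\sigma(F_t)$, the
dynamics are
\begin{equation}\label{eq:log}
 f_{v,t+1}=\sum_ua_{vu}\bigl(f_{u,t}+G_v\sigma(f_{u,t})\bigr),\qquad
 F_{t+1}=F_t+\sum_v\pi_vG_v\check q_{v,t}.
\end{equation}
We measure disagreement by $\rho_t=\max_v\osc(f_{v,t}-F_t)$. We measure how mixed
a policy is by $\mu(p)=\sum_{y\ne y'}p(y)p(y')$, which vanishes only at point
masses, and write $\mu_t=\mu(p_t)$ and $\bar\mu_T=T^{-1}\sum_{t<T}\mu_t$.

\section{An Exact Rule: Any Number of Responses}
\label{sec:exact}

\subsection{Only mixed rounds contribute to the slack}

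We first refine \eqref{eq:source}, with no condition on the kernels or the
temperatures.

\begin{proposition}[Slack and mixing]
\label{prop:slack}
For every start and every $T\ge1$,
\[
 \varepsilon(\bar p_T)\le\frac{M_0}{\eta T}
 +\eta\min\Bigl\{\frac18,\frac{e^\eta\bar\mu_T}{4}\Bigr\}+\bar\Delta_T .
\]
Moreover, with $\lambda=2^{-1/(2\tau)}$ and $\beta_{\min}=\min_v\beta_v$,
\[
 \Delta_t\le\max_v\|q_{v,t}-p_t\|_1\le(e^{\rho_t}-1)\mu_t,\qquad
 \rho_t\le4\lambda^t\rho_0+16\tau/\beta_{\min}.
\]
\end{proposition}

The agents' log-odds stay within a bounded distance of one another. When the
collective policy is near a point mass, all of them are therefore near that same
point mass, and their disagreement costs little. Both persistent terms of
\eqref{eq:source} disappear if $\bar\mu_T\to0$.

\subsection{Time averages converge to the maximal lotteries}

\begin{theorem}[Exactness at fixed temperatures]
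\label{thm:main}
There is an absolute constant $C$ with the following property. Let $K$ be a
$\delta$-core containing no tie, and let $\theta\in(0,1]$ satisfy
\begin{equation}\label{eq:criterion}
 Q(g_\omega)\ge\theta\,\|g_\omega\|_\pi^2
 \qquad\text{for every triple }\omega\subseteq K .
\end{equation}
Assume that $\beta_{\min}\ge C\max\{\tau^2/\theta,\ \tau/\delta\}$. Fix any
interior profile $(q_v)_{v\in V}$ and start \eqref{eq:dyn} from
$q_{v,0}(y)\propto q_v(y)e^{z(y)}$. Then, for Lebesgue-almost every $z\in\R^\Y$,
each of
\[
 \bar\mu_T,\qquad \bar\Delta_T,\qquad \varepsilon(\bar p_T),\qquad
 \max_v\varepsilon\Bigl(\frac1T\sum_{t<T}q_{v,t}\Bigr)
\]
is $O(1/\log T)$, with a constant depending on the instance and the start. In
particular, the time averages of the collective policy and of every agent's belief
converge to the set of maximal lotteries of $\bar P$.
\end{theorem}

By Fubini's theorem the conclusion holds for almost every initial profile. Taking
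the $q_v$ equal, it also holds for almost every common initial checkpoint. With
$K=\Y$ and $\delta=1$ the threshold depends only on $\tau$ and $\theta$, and the
maximal lottery need not be unique.

Multiplying all temperatures by one factor preserves \eqref{eq:criterion} and
$\bar P$, so the threshold can always be met without changing the target. On any
graph \eqref{eq:criterion} tolerates some heterogeneity. Since
$|\ip g{ADg}_\pi|\le16\tau\Var_\pi(g)$ by \eqref{eq:mix} below, it holds with
$\theta=\frac14$ whenever
$\Var_\pi(g_\omega)\le\bar g_\omega^{\,2}/(64\tau)$ for all $\omega\subseteq K$.
Differences between the $G_v$ that have zero circulation are unrestricted. On the
graphs of Section~\ref{sec:graphs} no closeness is needed at all.

\paragraph{Where $Q$ comes from.}
Write $p^\omega=\prod_{y\in\omega}p(y)$. Lemma~\ref{lem:volume} shows that round
$t$ adds about $\sum_\omega p_t^\omega Q(g_\omega)$ to the log-determinant of the
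map $z\mapsto F_t$. The term $\bar g^{\,2}$ in $Q$ is the expansion caused by
finite steps. The other term appears because an agent's challenger has been moved
by the recent signals of its neighbours. The map is injective and displaces points
by $O(t)$, so its determinant is at most polynomial in $t$ for almost every $z$.
Rounds that mix three responses are then rare. Without ties, a mixture of two
responses resolves in bounded time.

\paragraph{Condorcet winners.}
One step of the proof holds for every start. It settles, at high temperatures, the
size of the basin of a Condorcet winner, which
\citet[Proposition~S5.4]{vojnovic2026} showed to be locally attracting.

\begin{corollary}[Global attraction]
\label{cor:condorcet}
Suppose that $\bar P(y^*,y)\ge\frac12+\gamma$ for all $y\ne y^*$, with $\gamma>0$.
If $\beta_{\min}\ge2C\tau/\gamma^2$, every belief converges geometrically to the
point mass at $y^*$, from every start.
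\end{corollary}

\section{Both Regimes: Lotteries on Three Responses}
\label{sec:three}

\subsection{The sign of $Q$ decides the outcome}

Suppose that $\bar P$ has a unique maximal lottery $p^*$, whose support $K$ has
three elements. The set $\Y$ may be larger. We run the dynamics at temperatures
$\beta_v/s$ for a small fixed $s>0$, while $G_v$ and $g=g_K$ continue to refer to
the unscaled $\beta_v$. The proof shows that $\bar g\neq0$. Restricting vectors and
matrices to $K$, put
\[
 J_p=\operatorname{diag}(p)-pp^\top,\qquad
 \alpha_u=\sum_v\pi_vg(v)(AD)_{vu},\qquad
 \chi=\frac1{\bar g}\sum_u\alpha_uG_up^* .
\]

\begin{theorem}[Dichotomy]
\label{thm:three}
There is $s_0>0$ such that the following hold for every $s\in(0,s_0)$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item The dynamics have a fixed point $\mathbf q^s$, supported on $K$, with
collective policy
\begin{equation}\label{eq:bias}
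 p^s=p^*-s\,J_{p^*}\chi+O(s^2).
\end{equation}
If $\chi\ne0$, then $\varepsilon(p^s)=cs+O(s^2)$, where
$c=\max_{y\in K}(-\bar SJ_{p^*}\chi)(y)>0$.
\item If $Q(g)>0$, the four quantities of Theorem~\ref{thm:main} are
$O(T^{-1/2})$ from almost every start, in the sense of that theorem.
\item If $Q(g)<0$, the beliefs converge to $\mathbf q^s$ from every start. In
particular $\varepsilon(\bar p_T)\to\varepsilon(p^s)$.
\end{enumerate}
\end{theorem}

Part~(b) attains at fixed temperatures the order in $T$ that \eqref{eq:source}
gives after tuning to the horizon. Part~(c) shows that a slack of order $\eta$ is
real on the other side of the criterion. When $K=\Y$ it also gives a condition
under which an interior fixed point attracts globally, whereas
\citet[Proposition~S5.1]{vojnovic2026} gives an instance of local stability.

Part~(a) does not depend on the sign of $Q$. If $K=\Y$, $Q(g)>0$ and $\chi\ne0$, it
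supplies an interior start whose slack does not vanish. Hence ``almost every''
cannot be replaced by ``every'' in Theorem~\ref{thm:main}.

In Section~\ref{sec:example}, take unit base temperatures and $s=1/\beta$. Then
$g=(0.9,0.3)$ and $AD=\frac{1-2a}{2a}(I-\Pi)$, so
$Q(g)=0.09\,(6-1/a)$ and $\chi=\frac{1-2a}{240a}(-2,1,1)$, which gives the claims
made there.

\subsection{The graphs on which the rule is exact}
\label{sec:graphs}

\begin{corollary}[Exact graphs]
\label{cor:graphs}
For a primitive $A$ the following are equivalent.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\ip g{ADg}_\pi\le0$ for every $g\in\R^V$.
\item For every finite $\Y$, every $(\beta_v)$ and almost every tuple of kernels
there is $s_0>0$ such that, at temperatures $\beta_v/s$ with $0<s<s_0$,
$\varepsilon(\bar p_T)\to0$ from almost every initial profile.
\end{enumerate}
If $A$ is reversible, they hold exactly when $A$ has no eigenvalue in $(0,1)$.
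\end{corollary}

Condition~(i) says that the attention walk estimates every mean with asymptotic
variance no larger than independent sampling from $\pi$. It holds for full
averaging, $A=\Pi$. It holds for a star whose clients attend only to the server
while the server keeps some weight on itself, since the eigenvalues other than $1$
are then zero or negative.

It also holds for $a_{vu}=1/(n-1)$, $u\ne v$, with $n\ge3$. As
\citet{vojnovic2026} observes, this is the update of \citet{wu2025}, who leave
heterogeneous preferences without a guarantee. Here $\tau\le2$ and
$AD=-\frac1n(I-\Pi)$, so
\[
 Q(g)=\bar g^{\,2}+\tfrac2n\Var_\pi(g)\ge\tfrac2n\|g\|_\pi^2 .
\]
Theorem~\ref{thm:main} therefore applies to \emph{all} kernels whose aggregate has
no tie, on any number of responses, once $\beta_{\min}\ge2Cn$.

\section{Related Work}
\label{sec:related}

\paragraph{Learning in games at a constant step.}
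\citet{bailey2019} proved sublinear regret for gradient descent in $2\times2$
zero-sum games, and \citet{lazarsfeld2025} for weighted rock--paper--scissors games
at large steps. Both count the rounds spent away from pure strategies, as
Proposition~\ref{prop:slack} does. \citet{cheung2020} used volume to show that
multiplicative weights recurrently comes close to pure profiles.
\citet{abernethy2026} show that fictitious play can converge at arbitrarily slow
polynomial rates, which cautions against expecting $T^{-1/2}$ on all supports.
These results do not treat agents who pool beliefs while holding different payoff
matrices.

\paragraph{Distributed learning.}
The bound on $\rho_t$ is the standard mixing argument of distributed dual averaging
\citep{duchi2012}. Decentralised gradient descent at a constant step has a bias
caused by heterogeneity, which \citet{versini2026} expand to first order.
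Formula~\eqref{eq:bias} is the counterpart for \eqref{eq:dyn}. Here, however,
the biased fixed point need not attract, and Theorem~\ref{thm:three}(b) shows that
the time average can then be free of bias.

\paragraph{Heterogeneity as a stabiliser.}
\citet{schreiber2013} showed that spatial heterogeneity can promote coexistence in
rock--paper--scissors metacommunities. Theorem~\ref{thm:three}(c) is a related
effect in a different model. Informally, an agent whose challenger reflects its
own recent signal looks ahead, as in the extragradient method
\citep{korpelevich1976}.

\paragraph{Circulations and asymptotic variance.}
The circulation is the triangular curl of \citet{jiang2011}. Reversible chains
with no eigenvalue in $(0,1)$ are, apart from independent sampling itself, the
antithetic chains of Monte Carlo theory, whose variance property is known
\citep{neal2023}. Corollary~\ref{cor:graphs} connects that class to exact
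aggregation.

\section{Conclusion}
\label{sec:conclusion}

Agents with different preferences can implement the influence-weighted maximal
lottery exactly, at fixed temperatures and with no correction to their update. The
form $Q$ gives a sufficient condition on any number of responses. It separates the
two regimes on supports of size three, and it determines the graphs that are exact
for generic preferences.

Several questions remain. For a given instance with a larger support we do not
claim that \eqref{eq:criterion} is necessary, and triples of both signs are not
covered. We do not know whether the rate $1/\log T$ can be improved in general.
Low temperatures, ties within the core and the borderline case $Q(g)=0$ are also
open.

\appendix
\section{Notation and Proofs}
\label{app:proofs}

\subsection{Notation}

Put $b=1/\beta_{\min}$, so that $\eta\le b$ and the entries of $G_v$ are at most
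$b/2$ in absolute value. Let $\Y_0$ be the space of zero-sum vectors. For interior
$p$, the derivative $J_p=\operatorname{diag}(p)-pp^\top$ of the softmax is a
bijection $\X\to\Y_0$, and $x^\top J_px=\Var_p(x)$ defines a Euclidean structure
on $\X$.

Matrices indexed by the agents act on tuples $Z=(Z_v)_{v\in V}$ by
$(AZ)_v=\sum_ua_{vu}Z_u$. We write $\bar Z=\sum_v\pi_vZ_v$, and call $Z$
\emph{centred} if $\bar Z=0$. We use $D=AD+I-\Pi$, $D\one=0$ and $\pi^\top D=0$.

\subsection{Section~\ref{sec:model}: shared estimates}

\paragraph{Mixing.}
Give tuples either the norm $\max_v\|Z_v\|$ or, when the entries lie in a Euclidean
space, the norm $(\sum_v\pi_v\|Z_v\|^2)^{1/2}$. In both, $A$ and $\Pi$ have norm at
most one, and
\begin{equation}\label{eq:mix}
 \|A^k-\Pi\|\le4\lambda^k,\qquad \|D\|,\ \|AD\|\le16\tau,\qquad
 \lambda=2^{-1/(2\tau)}\le1-\frac1{4\tau}.
\end{equation}
Indeed, the total variation distance to $\pi$ after $k$ steps is at most
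$2^{-\lfloor k/\tau\rfloor}$ \citep[Sec.~4.5]{levin2017}. So the absolute row sums
of $A^k-\Pi$ are at most $4\lambda^{2k}$, which handles the first norm. Also
$\sum_v\pi_v|(A^k-\Pi)_{vu}|\le2\pi_u$, so Cauchy--Schwarz bounds the square of
the second norm by $8\lambda^{2k}$. Summing over $k$ bounds $D$ and $AD$.

For centred $Z$ define the \emph{adapted norm}
$\tn Z=\sup_{k\ge0}\lambda^{-k}\|A^kZ\|$. It satisfies
\begin{equation}\label{eq:adapted}
 \|Z\|\le\tn Z\le4\|Z\|,\qquad \tn{AZ}\le\lambda\tn Z .
\end{equation}

\begin{lemma}[Tilting a distribution]
\label{lem:tilt}
Let $q\propto pe^h$ and $\rho=\osc h$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $e^{-\rho}p\le q\le e^\rho p$, and $e^{-\rho}\Var_p\le\Var_q\le e^\rho\Var_p$.
\item $\|q-p\|_1\le(e^\rho-1)\mu(p)$, $\ \|J_ph\|_1\le\rho\mu(p)$ and
$\Var_p(h)\le\frac12\rho^2\mu(p)$.
\item If $\rho\le1$, then $q=p+J_ph+O(\rho^2\mu(p))$ and
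$\log\ip p{e^h}=\ip ph+\frac12\Var_p(h)+O(\rho^3\mu(p))$.
\end{enumerate}
\end{lemma}

\begin{proof}
The ratio $r=q/p$ has $\min r\le1\le\max r\le e^\rho\min r$. This gives (a), since
$\Var_q(x)=\min_c\ip q{(x-c)^2}$, and it gives $\osc r\le e^\rho-1$. For (b), use
$(J_ph)(y)=\sum_{y'}p(y)p(y')(h(y)-h(y'))$, the identity $q-p=J_pr$, and
$\Var_p(h)=\frac12\sum_{y,y'}p(y)p(y')(h(y)-h(y'))^2$. For (c), apply Taylor's
theorem along $p_x\propto pe^{xh}$, $0\le x\le1$. The second derivative of $p_x$
has $\ell_1$ norm at most $2\Var_{p_x}(h)$, and the third derivative of
$\log\ip p{e^{xh}}$ is at most $\rho\Var_{p_x}(h)$ in absolute value. Now use (a)
and~(b).
\end{proof}

\begin{lemma}[Traces and circulations]
\label{lem:trace}
For skew $S,S'$ and interior $p$, the map $SJ_p$ of $\X$ is skew-adjoint for
$\Var_p$, and so has trace zero. Moreover
\[
 \tr(SJ_pS'J_p)=-2\sum_\omega p^\omega\,c_\omega(S)\,c_\omega(S').
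\]
\end{lemma}

\begin{proof}
The first claim holds because $J_pSJ_p$ is skew. Traces on $\X$ and on $\R^\Y$
agree here, since $J_p\one=0$. Subtracting $x\one^\top-\one x^\top$ from $S$ changes
neither $J_pSJ_p$ nor any circulation. Taking $x=Sp$, we may assume that $Sp=0$,
and likewise that $S'p=0$. The trace is then $-\Sigma$, where
$\Sigma=\sum_{y,y'}p(y)p(y')S(y,y')S'(y,y')$.

Now average the product of the two circulations over three independent draws from
$p$. The cross terms vanish because $Sp=S'p=0$, leaving $3\Sigma$. Draws with a
repetition have zero circulation, so the same average is
$6\sum_\omega p^\omega c_\omega(S)c_\omega(S')$.
\end{proof}

\subsection{Section~\ref{sec:exact}: an exact rule}

\paragraph{Proof of Proposition~\ref{prop:slack}.}
Let $h_t=(f_{v,t}-F_t)_v$. Iterating \eqref{eq:log} gives
\[
 h_t=(A^t-\Pi)h_0+\sum_{k<t}(A^k-\Pi)\bigl(G_v\check q_{v,t-1-k}\bigr)_v .
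\]
Since $\osc(G_v\check q_v)\le b$, \eqref{eq:mix} gives the bound on $\rho_t$.
Lemma~\ref{lem:tilt}(b) and convexity give the bound on $\Delta_t$.

The increment $\xi_t=\sum_v\pi_vG_v\check q_{v,t}$ of $F_t$ satisfies
\begin{equation}\label{eq:xi}
 \xi_t=\eta(\bar Sp_t+e_t),\qquad\|e_t\|_\infty\le\tfrac12\Delta_t,\qquad
 \osc\xi_t\le\eta .
\end{equation}
Put $\kappa_t=\log\ip{p_t}{e^{\xi_t}}-\ip{p_t}{\xi_t}$. Hoeffding's lemma gives
$\kappa_t\le\eta^2/8$. The inequality $e^x\le1+x+e^\eta x^2/2$ for $|x|\le\eta$
and Lemma~\ref{lem:tilt}(b) give $\kappa_t\le\eta^2e^\eta\mu_t/4$. For every $y$,
using $\ip{p_t}{\bar Sp_t}=0$,
\[
 M_0\ge\log\frac{p_T(y)}{p_0(y)}
 =\sum_{t<T}\bigl(\xi_t(y)-\ip{p_t}{\xi_t}-\kappa_t\bigr)
 \ge\eta T\bigl((\bar S\bar p_T)(y)-\bar\Delta_T\bigr)-\sum_{t<T}\kappa_t .
\]
Dividing by $\eta T$ completes the proof.
\proofend

Theorem~\ref{thm:main} needs three lemmas. The first removes the responses outside
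the core, the second computes the growth of volume, and the third bounds the
mixing in a block of rounds.

\begin{lemma}[Elimination]
\label{lem:elim}
Let $K$ be a $\delta$-core, and let $\tau b/\delta$ be below a sufficiently small
absolute constant. From every start, $p_t(y)$ and all $q_{v,t}(y)$ decay
geometrically for each $y\notin K$.
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:slack}, $\varepsilon(\bar p_T)\le\delta$ and
$\bar\Delta_T\le\delta/2$ for all large $T$. Choose representatives with
$F_T-F_0=\sum_{t<T}\xi_t$. For $y\notin K$, \eqref{eq:xi} gives
$F_T(y)-F_0(y)\le-\frac34\delta\eta T$, and it gives
$\ip{\bar p_T}{F_T-F_0}\ge-\frac14\delta\eta T$. Hence
\[
 \log p_T(y)\le F_T(y)-\ip{\bar p_T}{F_T}\le\osc F_0-\tfrac12\delta\eta T .
\]
Finally $q_{v,t}\le e^{\rho_t}p_t$, and $\rho_t$ is bounded.
\end{proof}

For the starts of Theorem~\ref{thm:main}, view $z$ as an element of $\X$, and let
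$X_{v,t}=\partial f_{v,t}/\partial z$. Then $X_{v,0}=I$ and
$\bar X_t=\partial F_t/\partial z$. Put
\[
 \Gamma_t=\sum_\omega p_t^\omega\,\|g_\omega\|_\pi^2 ,
\]
the sum being over all triples in $\Y$.

\begin{lemma}[Growth of volume]
\label{lem:volume}
There are absolute constants $c_0,C_0>0$ such that, if $\tau b\le c_0$, then
$\det\bar X_t>0$ for every $z$ and $t$, and
\[
 \Bigl|\log\frac{\det\bar X_{t+1}}{\det\bar X_t}
 -\sum_\omega p_t^\omega Q(g_\omega)\Bigr|\le C_0\tau^2b\,\Gamma_t+r_t ,
\]
where $r_t\ge0$ depends on the start and $\sum_tr_t<\infty$.
\end{lemma}

\begin{proof}
In this proof all constants in $O(\cdot)$ are absolute. We take $c_0$ small enough
that each factor $\lambda+O(b)$ below is at most $1-1/(8\tau)$. Step~1 is the graph
transform of invariant manifold theory \citep{hirsch1977}.

\emph{Step 1: a recursion for the derivative.} Write $J_{u,t}=J_{q_{u,t}}$. For a
centred tuple $E$ of linear maps of $\X$, define
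\[
 U_t(E)_v=\sum_ua_{vu}G_vJ_{u,t}(I+E_u),\qquad
 \Psi_t(E)=\bigl(AE+(I-\Pi)U_t(E)\bigr)\bigl(I+\bar U_t(E)\bigr)^{-1},
\]
where the last factor multiplies every entry on the right. Differentiating
\eqref{eq:log} gives $X_{v,t+1}=\sum_ua_{vu}(I+G_vJ_{u,t})X_{u,t}$. As long as the
inverses exist, it follows that $X_{v,t}=(I+E_{v,t})\bar X_t$, with
\begin{equation}\label{eq:riccati}
 E_0=0,\qquad E_{t+1}=\Psi_t(E_t),\qquad
 \bar X_{t+1}=\bigl(I+\bar U_t(E_t)\bigr)\bar X_t .
\end{equation}

Consider any operator norm in which $\|G_vJ_{u,t}\|\le2b$ for all $u,v$, and give
tuples the maximum norm. For $\tn E,\tn{E'}\le1$ we have $\|U_t(E)\|\le4b$ and
$\|U_t(E)-U_t(E')\|\le2b\|E-E'\|$. So $(I+\bar U_t(E))^{-1}$ is within $O(b)$ of
$I$ and is $O(b)$-Lipschitz in $E$. With \eqref{eq:adapted} this gives
\begin{equation}\label{eq:contract}
 \tn{\Psi_t(0)}=O(b),\qquad
 \tn{\Psi_t(E)-\Psi_t(E')}\le(\lambda+O(b))\,\tn{E-E'} .
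\end{equation}

The operator norm induced by $\osc$ qualifies at every round, since
$\osc(G_vJ_qx)\le b\|J_qx\|_1\le b\osc x$. In that norm, induction gives
$\tn{E_t}=O(\tau b)\le1$ and $\|\bar U_t(E_t)\|\le\frac12$ for all $t$. Hence
\eqref{eq:riccati} is valid at every round, and $\det\bar X_t>0$.

\emph{Step 2: discarding the transient.} Fix the start, and choose $t_0$ such that
$\rho_t\le17\tau b$ for $t\ge t_0$. Let $E'_{t_0}=0$ and $E'_{t+1}=\Psi_t(E'_t)$,
and from now on write $U_t=U_t(E'_t)$. By \eqref{eq:contract}, $E_t-E'_t$ decays
geometrically. The function $\log\det(I+\cdot)$ is Lipschitz on the ball of radius
$\frac12$. Therefore $\log\det(I+\bar U_t(E_t))$ and $\log\det(I+\bar U_t)$ differ
by an absolutely summable sequence, and it suffices to estimate the latter for
large $t$.

\emph{Step 3: norms that follow the policy.} Give $\X$ the Euclidean structure
$\Var_{p_t}$. For a tuple $Z$ of linear maps, let $\|Z\|_{\mathrm{op},t}$ be the
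largest operator norm of its entries, and let $\|Z\|_{\mathrm{hs},t}^2$ be the
$\pi$-average of their squared Hilbert--Schmidt norms. Put $L_{v,t}=G_vJ_{p_t}$
and $N_t=\|L_t\|_{\mathrm{hs},t}$. Lemma~\ref{lem:trace}, together with
$\sum_\omega p^\omega\le\frac16$ and $|g_\omega(v)|\le\frac32b$, gives
\[
 N_t^2=2\Gamma_t,\qquad\|L_t\|_{\mathrm{op},t}\le b .
\]
If $\osc\log(q/p_t)\le\rho$, then $J_{p_t}^{-1}J_q$ is self-adjoint, with spectrum
in $[e^{-\rho},e^\rho]$ by Lemma~\ref{lem:tilt}(a). We apply this twice. Taking
$q=q_{u,t}$ shows that, for $t\ge t_0$,
\begin{equation}\label{eq:H}
 G_vJ_{u,t}=L_{v,t}H_{u,t},\qquad\|H_t-I\|_{\mathrm{op},t}=O(\tau b).
\end{equation}
Taking $q=p_{t+1}$ and $\rho=b$ shows that
$\|L_{t+1}-L_t\|_{\mathrm{hs},t}=O(bN_t)$, and that both norms, as well as their
adapted versions, change by a factor of at most $e^b$ from one round to the next.
The formula for $N_t$ also gives $N_t\le e^{3b/2}N_{t+1}$.

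By \eqref{eq:H}, \eqref{eq:contract} holds in the norm
$\|\cdot\|_{\mathrm{op},t}$ for $t\ge t_0$. The factor $e^b$ is absorbed into
$\lambda+O(b)$, so induction from $E'_{t_0}=0$ gives
$\|E'_t\|_{\mathrm{op},t}=O(\tau b)$. Since
$U_{v,t}=L_{v,t}\sum_ua_{vu}H_{u,t}(I+E'_{u,t})$, we obtain
\begin{equation}\label{eq:UL}
 \|U_t-L_t\|_{\mathrm{hs},t}=O(\tau bN_t),\qquad\|U_t\|_{\mathrm{op},t}=O(b).
\end{equation}
If every $g_\omega$ is zero, then $U_t=0$ and the lemma follows. Otherwise $N_t>0$
for all $t$.

\emph{Step 4: the leading part of $E'_t$.} Put $R_t=E'_t-DL_t$, a centred tuple.
Using $D=AD+I-\Pi$,
\[
 R_{t+1}=\bigl(AR_t+(I-\Pi)(U_t-L_t)\bigr)(I+\bar U_t)^{-1}
 +DL_t\bigl((I+\bar U_t)^{-1}-I\bigr)+D(L_t-L_{t+1}).
\]
By \eqref{eq:mix}, \eqref{eq:adapted} and Step~3, the ratio
$w_t=\tn{R_t}_{\mathrm{hs},t}/N_t$ satisfies
$w_{t+1}\le(\lambda+O(b))w_t+O(\tau b)$. So $w_t=O(\tau^2b)$ for large $t$. Together
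with \eqref{eq:H} and $\|DL_t\|_{\mathrm{hs},t}\le16\tau N_t$, this gives
\begin{equation}\label{eq:HE}
 \bigl\|(H_{u,t}E'_{u,t})_u-DL_t\bigr\|_{\mathrm{hs},t}=O(\tau^2bN_t).
\end{equation}

\emph{Step 5: the determinant.} Fix a large $t$ and drop it from the notation. For
a linear map $M$ and $j\ge2$ we have
$|\tr M^j|\le\|M\|_{\mathrm{op}}^{j-2}\|M\|_{\mathrm{hs}}^2$. The power series of
the logarithm and \eqref{eq:UL} therefore give
\[
 \log\det(I+\bar U)=\tr\bar U-\tfrac12\tr(\bar L^2)+O(\tau bN^2).
\]
Each $\tr(G_vJ_u)$ is exactly zero. Hence, by \eqref{eq:HE} and Cauchy--Schwarz,
\[
 \tr\bar U=\sum_{v,u}\pi_va_{vu}\tr(L_vH_uE'_u)
 =\sum_{v,u}\pi_v(AD)_{vu}\tr(L_vL_u)+O(\tau^2bN^2).
\]
By Lemma~\ref{lem:trace}, the last sum is
$-2\sum_\omega p^\omega\ip{g_\omega}{ADg_\omega}_\pi$, and
$-\frac12\tr(\bar L^2)=\sum_\omega p^\omega\bar g_\omega^{\,2}$. These add up to
$\sum_\omega p^\omega Q(g_\omega)$, and $N^2=2\Gamma$. The finitely many early
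rounds are absorbed into $r_t$.
\end{proof}

For a block of rounds $t,\dots,t+\ell-1$, call $y$ \emph{active} if
$F_t(y)\ge\max F_t-2\ell$. Call the block \emph{good} if all active responses lie
in $K$ and $g_\omega=0$ for every triple $\omega$ of active responses.

\begin{lemma}[Good blocks]
\label{lem:block}
Suppose that $b\le1$ and that $K$ contains no tie. For each start there are
$\ell_0$ and $C_1$ such that $\sum_{j=t}^{t+\ell-1}\mu_j\le C_1$ for every good
block of length $\ell\ge\ell_0$.
\end{lemma}

\begin{proof}
Collective log-odds change by at most one per round. Throughout the block, an
inactive response therefore has mass at most $e^{-\ell}$ under $p_j$. Since
$\rho_j$ is bounded, it has mass $O(e^{-\ell})$ under every challenger.

For active $y,y',y''$, not necessarily distinct, the vanishing of the circulations
gives $G_v(y,y'')-G_v(y',y'')=G_v(y,y')$. So for active $y\ne y'$ the log-odds
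$\phi_j=F_j(y)-F_j(y')$ satisfy
\[
 \phi_{j+1}-\phi_j=\bar G(y,y')+O(e^{-\ell})
\]
within the block. As $\bar G(y,y')\ne0$, for large $\ell$ they are monotone with
steps of size at least $|\bar G(y,y')|/2$. Since $p_j(y)p_j(y')\le e^{-|\phi_j|}$,
the pair contributes at most two convergent geometric series. Pairs with an
inactive member contribute $O(\ell e^{-\ell})$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}.}
Choose $C$ so large that the three lemmas apply and $C_0\tau^2b\le\theta/2$.
Constants may now depend on the instance and the start.

\emph{Step 1: volume grows at most polynomially.} By \eqref{eq:xi},
$\osc(F_t(z)-z-F_0(0))\le bt$. So $z\mapsto F_t(z)$ is a proper map of $\X$, and
its derivative is invertible everywhere by Lemma~\ref{lem:volume}. A proper local
diffeomorphism of a Euclidean space is a bijection, by Hadamard's theorem. For any
ball $\mathcal B\subset\X$, a change of variables gives
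\[
 \int_{\mathcal B}\det\bar X_t\,dz=\operatorname{vol}F_t(\mathcal B)=O(t^{m-1}).
\]
Thus $\sum_{t\ge1}t^{-m-1}\det\bar X_t$ is locally integrable, and so finite almost
everywhere. Fix a $z$ at which it is finite. Then
$\log\det\bar X_T\le(m+1)\log T+O(1)$.

\emph{Step 2: triples are rarely mixed.} By Lemma~\ref{lem:elim},
$\sum_tp_t^\omega<\infty$ for $\omega\not\subseteq K$. Summing
Lemma~\ref{lem:volume} over $t<T$ and using \eqref{eq:criterion} gives
$\log\det\bar X_T\ge\frac\theta2\sum_{t<T}\Gamma_t-O(1)$. Hence
\begin{equation}\label{eq:logT}
 \sum_{t<T}\bigl(\Gamma_t+p_t(\Y\setminus K)\bigr)=O(\log T).
\end{equation}

\emph{Step 3: counting blocks.} Cover the first $T$ rounds by consecutive blocks of
length $\ell=\lceil\frac1{12}\log T\rceil$. In the first round $t$ of a block, every
active response has $p_t(y)\ge e^{-2\ell}/m$. If the block is not good, it follows
that $\Gamma_t+p_t(\Y\setminus K)\ge ce^{-6\ell}$, where $c>0$ depends only on the
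instance. By \eqref{eq:logT} there are $O(\sqrt T\log T)$ such blocks, and each
contributes at most $\ell$ to $\sum_t\mu_t$. Lemma~\ref{lem:block} handles the
others, so
\[
 \sum_{t<T}\mu_t=O\bigl(\sqrt T\log^2T\bigr)+O(T/\ell)=O(T/\log T).
\]
Proposition~\ref{prop:slack} now bounds $\bar\Delta_T$, $\varepsilon(\bar p_T)$ and
the time average of $\|q_{v,t}-p_t\|_1$ by $O(\bar\mu_T+1/T)$. Since
$\varepsilon(\cdot)$ is Lipschitz, the bound for each agent follows.
\proofend

\paragraph{Proof of Corollary~\ref{cor:condorcet}.}
Put $\delta=\gamma^2/2$, and note that $\gamma\le\frac12$. If
$\varepsilon(x)\le\delta$, then $\gamma(1-x(y^*))\le(\bar Sx)(y^*)\le\delta$, so
$1-x(y^*)\le\gamma/2$. For $y\ne y^*$ it follows that
$(\bar Sx)(y)\le-\gamma x(y^*)+\frac12(1-x(y^*))\le-\gamma/2\le-\delta$. Thus
$\{y^*\}$ is a $\delta$-core, and Lemma~\ref{lem:elim} applies.
\proofend

\subsection{Section~\ref{sec:three}: both regimes}

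\paragraph{Proof of Theorem~\ref{thm:three}.}
The dynamics are \eqref{eq:log} with $sG_v$ in place of $G_v$. Except in Step~5,
constants are independent of $s$ and of the start.

\emph{Step 1: reduction to three responses.} The set $K$ is a $\delta$-core for
some $\delta>0$, so Lemma~\ref{lem:elim} applies for small $s$. The log-beliefs
restricted to $K$ then follow the dynamics of the restricted kernels, up to an
additive error that decays geometrically in $t$. We restrict all vectors and
matrices to $K$ and condition all distributions on $K$. This changes $\mu_t$ and
$p_t^K=\prod_{y\in K}p_t(y)$ by absolutely summable sequences.

Label $K$ by the integers modulo three, and orient it so that
$g(v)=\sum_jG_v(j+1,j)$. Neither $Q(g)$ nor $\chi$ depends on the orientation. For a
distribution $p$,
\[
 (\bar Gp)(j+1)-(\bar Gp)(j)=\bar G(j+1,j)-\bar g\,p(j+2).
\]
Since $\bar Gp^*=0$ on $K$, we get $\bar G(j+1,j)=\bar g\,p^*(j+2)$. If $\bar g$
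were zero, $\bar G$ would vanish on $K$, and every lottery on $K$ near $p^*$ would
be maximal, contradicting uniqueness. So $\bar g\ne0$, $K$ contains no tie, and
$\bar G:\Y_0\to\X$ is bijective. Moreover $\Var_p(\bar Gp)=\bar g^{\,2}\nu(p)$, where
\begin{align*}
 \nu(p)&=\sum_jp(j)p(j+1)\bigl(p^*(j+2)-p(j+2)\bigr)^2\\
 &=\sum_jp(j)p(j+1)\,p^*(j+2)^2-p^K .
\end{align*}
The two expressions give, for some $c>0$,
\begin{equation}\label{eq:nu}
 \nu(p)\ge p^K\|p-p^*\|_2^2,\qquad\nu(p)\ge c\mu(p)-p^K .
\end{equation}

\emph{Step 2: slow and fast coordinates.} Write $p=\sigma(F)$ and $Gp=(G_up)_u$.
Describe a profile by $(F,k)$, where $k$ is centred and $f_v=F+s(DGp+k)_v$. One
round of the three-response dynamics is
\begin{align*}
 F^+&=F+s\sum_v\pi_vG_v\check q_v,\\
 k^+&=Ak+(I-\Pi)\bigl(G_v(\check q_v-p)\bigr)_v-DG(p^+-p).
\end{align*}
The pair $((F^+-F)/s,\,k^+)$ is smooth in $(F,k,s)$, including at $s=0$, where it
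equals $(\bar Gp,Ak)$. By Lemma~\ref{lem:tilt}, uniformly in $F$ and for $k$ in a
bounded set,
\begin{equation}\label{eq:expand}
 k^+=Ak+O(s),\qquad
 F^+-F=s\bar Gp+s^2e(p)+O\bigl(s^2(s+\tn k)\mu(p)\bigr),
\end{equation}
where $e(p)=\sum_{v,u}\pi_v(AD)_{vu}G_vJ_pG_up$. By the bound on $\rho_t$, every
trajectory eventually has $k_t$ in a bounded set that depends neither on $s$ nor on
the start. Then \eqref{eq:expand} and \eqref{eq:adapted} give $k_t=O(s)$ for all
large $t$.

We simplify $e$. A skew matrix with zero circulation has the form
$x\one^\top-\one x^\top$. Modulo constants, it maps $\Y_0$ to zero and all
distributions to one vector. Applied to $G_v-(g(v)/\bar g)\bar G$, this gives
$e(p)=\bar g^{-1}\bar GJ_p\sum_u\alpha_uG_up$ in $\X$. The matrix
$\sum_u\alpha_uG_u$ has circulation $\kappa=\ip g{ADg}_\pi$. Applying the same fact
to $\sum_u\alpha_uG_u-(\kappa/\bar g)\bar G$, and evaluating at $p^*$, gives
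\begin{equation}\label{eq:e}
 e(p)=\bar GJ_p\Bigl(\frac{\kappa}{\bar g^{\,2}}\,\bar Gp+\chi\Bigr)
 \qquad\text{in }\X .
\end{equation}

\emph{Step 3: the fixed point.} Let $F^*=\log p^*$. At $s=0$ the map
$(F,k)\mapsto((F^+-F)/s,\,k^+-k)$ vanishes at $(F^*,0)$. Its derivative there is
block diagonal, with the invertible blocks $\bar GJ_{p^*}$ on $\X$ and $A-I$ on
centred tuples. The implicit function theorem gives a smooth family of fixed points
$(F^s,k^s)=(F^*,0)+O(s)$. Extending the beliefs by zero outside $K$ gives a fixed
point $\mathbf q^s$ of \eqref{eq:dyn}.

By \eqref{eq:expand} and \eqref{eq:e}, $\bar G(p^s-p^*+sJ_{p^*}\chi)=O(s^2)$ in
$\X$, which gives \eqref{eq:bias}. Suppose that $\chi\ne0$. As $\ip{p^*}\chi=0$, the
vector $\chi$ is not constant, so $\bar SJ_{p^*}\chi\ne0$. This last vector has mean
zero under $p^*$, and so has a negative entry. Responses outside $K$ lose strictly
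to $p^s$ for small $s$, and do not affect the slack. This proves~(a).

\emph{Step 4: a corrected divergence.} Define
\[
 \Lambda(F)=\log\sum_je^{F(j)}-\ip{p^*}F+s\ip\chi{\sigma(F)} .
\]
Let $k=O(s)$ and $\xi=F^+-F$. Lemma~\ref{lem:tilt}(c) gives
\[
 \Lambda(F^+)-\Lambda(F)=\ip{p-p^*}\xi+\tfrac12\Var_p(\xi)+s\ip\chi{J_p\xi}
 +O(s^3\mu(p)).
\]
Substitute \eqref{eq:expand} and \eqref{eq:e}, and use
$\ip{p-p^*}{\bar Gx}=-\ip{\bar Gp}x$. The term of order $s$ vanishes. The
coefficient of $s^2$ is
\[
 -\frac\kappa{\bar g^{\,2}}\Var_p(\bar Gp)-\ip{\bar Gp}{J_p\chi}
 +\tfrac12\Var_p(\bar Gp)+\ip\chi{J_p\bar Gp}=\tfrac12Q(g)\,\nu(p).
\]
By Lemma~\ref{lem:tilt}(b), every remaining term is $O(s^3\mu(p))$. Hence,
uniformly in $F$,
\begin{equation}\label{eq:lyap}
 \Lambda(F^+)-\Lambda(F)=\tfrac12s^2Q(g)\,\nu(p)+O(s^3\mu(p)).
\end{equation}
Since $\Lambda$ is Lipschitz, this holds along every trajectory up to an absolutely
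summable error.

\emph{Step 5: part (b).} For small $s$, Theorem~\ref{thm:main} applies. Fix such an
$s$ and a start satisfying \eqref{eq:logT}, and let constants depend on both. Since
$g\ne0$, we have $\sum_{j<t}p_j^K=O(\log t)$. Sum \eqref{eq:lyap}, using the second
inequality in \eqref{eq:nu} to absorb the term $O(s^3\mu)$. As
$\Lambda(F)\le\osc F+O(1)$,
\[
 \max_KF_t-\min_KF_t\ge c\sum_{j<t}\mu_j-O(\log t).
\]
Let $t_1$ be the first round with $\sum_{j<t_1}\mu_j\ge\sqrt T$. If there is no such
round up to $T$, then $\bar\mu_T\le T^{-1/2}$. Otherwise $t_1\ge\sqrt T$. For large
$T$ and $t_1\le t\le T$, some response in $K$ then lies at least $c'\sqrt T$ below
$\max F_t$, for a constant $c'>0$. By Lemma~\ref{lem:elim}, so does every response
outside $K$, after decreasing $c'$.

Every block of length $\lfloor c'\sqrt T/3\rfloor$ that starts in $[t_1,T]$ thus has
at most two active responses, all in $K$, and is good. Lemma~\ref{lem:block} gives
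$\sum_{t<T}\mu_t=O(\sqrt T)$, and Proposition~\ref{prop:slack} gives~(b).

\emph{Step 6: a basin whose size does not depend on $s$.} Let $Q(g)<0$. Put
$x=F-F^s$, $w=k-k^s$ and
\[
 \Lambda_s(F)=\Lambda(F)-\Lambda(F^s)-\ip{\nabla\Lambda(F^s)}x .
\]
By \eqref{eq:bias}, $\nabla\Lambda(F^s)=p^s-p^*+sJ_{p^s}\chi=O(s^2)$. By
\eqref{eq:nu}, $\nu\circ\sigma$ has a non-degenerate minimum at $F^*$. Fix a closed
ball $\mathcal B$ about $F^*$ on which its Hessian is positive definite. The Hessian
of $\Lambda_s$ is $J_p+O(s)$, so $\Lambda_s$ is comparable to $|x|^2$ on
$\mathcal B$, uniformly for small $s$.

Let $d_s(F,k)=\Lambda_s(F^+)-\Lambda_s(F)$. The function $d_s(F,k^s)$ is smooth in
$(F,s)$, and by \eqref{eq:lyap} it equals $\frac12s^2Q(g)\nu(\sigma(F))+O(s^3)$. So
$s^{-2}d_s(\cdot,k^s)$ tends to $\frac12Q(g)\,\nu\circ\sigma$ in $C^2(\mathcal B)$.
It vanishes with its gradient at $F^s$, because there $F^+=F^s$ and
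$\nabla\Lambda_s=0$. Hence $d_s(F,k^s)\le-cs^2|x|^2$ on $\mathcal B$.

For $F\in\mathcal B$ and $\tn w\le1$, the smoothness noted in Step~2 gives
\[
 \partial F^+/\partial k=O(s^2),\qquad
 \nabla\Lambda_s(F^+)=O(|x|+\tn w),\qquad
 \tn{w^+}\le\lambda\tn w+O(s)(|x|+\tn w).
\]
Therefore $W=\Lambda_s(F)+s\tn w^2$ satisfies, for small $s$,
\begin{align*}
 W^+-W&\le-cs^2|x|^2+O(s^2)\tn w\,(|x|+\tn w)-cs\tn w^2+O(s^3)|x|^2\\
 &\le-c's^2W .
\end{align*}
Choose $W_*>0$, independent of $s$, such that $F\in\mathcal B$ and $W\le W_*$ force
$F$ into the concentric ball of half the radius. At late rounds of any trajectory,
$w_t=O(s)$, the steps of $F_t$ are $O(s)$, and
$W_{t+1}\le(1-c's^2)W_t+o(1)$ whenever $F_t\in\mathcal B$. The $o(1)$ accounts for
the responses outside $K$. So if $F_t\in\mathcal B$ and $W_t\le W_*$ at one
sufficiently late round, this remains true afterwards and $W_t\to0$.

Consequently there is $r>0$, independent of $s$, such that every trajectory with
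$\|p_t-p^*\|_2<r$ infinitely often converges to $\mathbf q^s$.

\emph{Step 7: every trajectory reaches the basin.} Suppose instead that
$\|p_t-p^*\|_2\ge r$ for all large $t$. Then \eqref{eq:nu} gives
$\nu(p_t)\ge c\mu_t/(1+r^{-2})$. For small $s$, \eqref{eq:lyap} shows that
$\Lambda(F_t)$ decreases by at least $c''s^2\mu_t$ per round, up to a summable error.
As $\Lambda$ is bounded below, $\sum_t\mu_t<\infty$. But $\Lambda(F_t)$ is also
bounded above, and $\Lambda(F_t)=-\ip{p^*}{\log p_t}+O(s)$. This confines $p_t$ to a
compact subset of the interior of the simplex, on which $\mu$ is bounded away from
zero. The contradiction proves~(c).
\proofend

\paragraph{Proof of Corollary~\ref{cor:graphs}.}
Assume (i). Outside finitely many hyperplanes in the space of kernels, $\bar P$ has
no tie and every $\bar g_\omega$ is non-zero. Then
$Q(g_\omega)\ge\bar g_\omega^{\,2}>0$, so \eqref{eq:criterion} holds with $K=\Y$ and
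some $\theta>0$ independent of $s$. Theorem~\ref{thm:main} gives (ii).

Conversely, let $\ip g{ADg}_\pi>0$. Adding a constant to $g$ does not change this
quantity, so we may arrange that $\bar g>0$ and $Q(g)<0$. The associated vector
$\alpha$ has $\sum_u\alpha_u=0$ and $\sum_u\alpha_ug(u)>0$, so $\alpha\ne0$. On three
responses let $S_0$ be the skew matrix with $S_0(j+1,j)=\frac13$, take
$0\ne x\in\Y_0$, and put
\[
 G_v=g(v)S_0+\frac{\alpha_v}{\pi_v}\bigl(x\one^\top-\one x^\top\bigr).
\]
These matrices have circulations $g(v)$, and $\bar G=\bar gS_0$. So $p^*$ is uniform
and $\chi=\bar g^{-1}(\sum_u\alpha_u^2/\pi_u)\,x\ne0$. After multiplying all the
$G_v$ by one small positive constant, $P_v=\frac12\one\one^\top+\beta_vG_v$ has
entries in $(0,1)$. The conditions that $\bar P$ be a strict three-cycle, that
$Q(g)<0$ and that $\chi\ne0$ are open, and a strict three-cycle has a unique maximal
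lottery, of full support. By Theorem~\ref{thm:three}(a) and~(c), the conclusion of
(ii) fails on a non-empty open set of kernels.

Finally, a reversible $A$ is self-adjoint for $\ip\cdot\cdot_\pi$. On centred
vectors $AD$ has the eigenvalues $\zeta/(1-\zeta)$, where $\zeta$ runs over the
eigenvalues of $A$ other than $1$. So (i) holds exactly when every such $\zeta$ is
at most zero.
\proofend

\end{document}
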